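\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithmic}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{A Distribution-Free Framework for Generalized Factorization Machine and Matrix Sensing with Gaussian Factors}
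\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a generalized Factorization Machine (gFM) with Gaussian latent factors can be learned efficiently on \emph{every} polynomially bounded feature distribution. For dimension $d$, rank $k$ and any constant $\gamma>0$, our algorithm runs in polynomial time and predicts labels to any prescribed inverse polynomial accuracy from $O(kd^{1+\gamma})$ training instances. In quasi-polynomial time, $kd\cdot\mathrm{polylog}(d)$ instances suffice. Both bounds follow from a general theorem: an arbitrary quadratic map of a $p$ dimensional Gaussian vector, observed in Gaussian noise of variance $\sigma^2$ at a polynomial signal-to-noise ratio, can be estimated in polynomial time with total squared error $O(\sigma^2p^{1+\gamma})$. For matrix sensing with Gaussian factors, the theorem replaces the RIP condition by any polynomial bound on a restricted condition number. The main tool is a Rank Smoothing inequality, which converts any denoiser for rank $r+2$ into an estimator of the tangent space for rank $r$.
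\end{abstract}

\section{Introduction}

The Factorization Machine (FM) of \citet{rendle2010} adds a rank $k$ matrix of pairwise interactions to a linear model in $d$ features. It has $O(kd)$ parameters, against $O(d^2)$ for a full quadratic model, so one hopes to train it on about $kd$ instances. The training problem is non-convex, however, and it is not obvious that an efficient algorithm can realize this saving. \citet{linye2016} proved that it can when the features are standard Gaussian. For a generalized model called gFM, their algorithm reaches error $\epsilon$ from $O(k^3d\log(1/\epsilon))$ instances, up to logarithmic factors and the condition number of the target.

Later work improved the dependence on $k$ and allowed sub-gaussian coordinates \citep{lin2017,lin2019}. For rank-one matrix sensing, guarantees are known under sub-gaussian \citep{cai2015,chen2015} and heavy-tailed \citep{huang2026} designs, and there are landscape results beyond the Restricted Isometry Property (RIP) \citep{mcrae2026}. All these analyses need a sensing operator that is well conditioned in some sense. The data on which FMs are used is of a different kind. Features are sparse, their frequencies are very uneven, and one field often determines another.

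For a general feature distribution we know of two efficient approaches. Linear regression on all pairwise products needs order $d^2$ instances. Norm regularization needs few assumptions on the design \citep{srebro2005,klt2011}, but its general bounds grow polynomially with $1/\epsilon$ and fall behind linear regression once $\epsilon$ is polynomially small. To our knowledge, no efficient algorithm was known to gain from low rank at high accuracy on an arbitrary distribution, even for a random target.

In this paper, we obtain almost the full gain on every distribution, provided the latent factors are Gaussian and independent of the instances. Gaussian factors are the standard prior of the Bayesian FM \citep{freudenthaler2011}. For every constant $\gamma>0$, our algorithm reaches any prescribed inverse polynomial accuracy in polynomial time from $O(kd^{1+\gamma})$ instances. It needs no independence between features, no isotropy, no small ball condition and no knowledge of the distribution. In fact it does not use the form of the FM at all. It applies to every model whose labels are quadratic in Gaussian parameters, including phase retrieval with arbitrary sensing vectors and inductive matrix completion with arbitrary dependent side information.

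Random targets have been used before to weaken design assumptions. \citet{kimmel2015} recover most low rank matrices from spherical 2-designs, with a sampling complexity polynomial in $1/\epsilon$. \citet{barak2019} invert real quadratic maps that satisfy a condition under which low rank recovery applies, and use this to break candidate pseudorandom generators. The work closest in spirit is that of \citet{cms2025}, who show that \emph{sparse} regression with a random support is tractable on worst-case designs. Our regression step follows the same pattern as theirs: it separates a low dimensional part from a part of small norm. Their preconditioner is computed from the design alone. Ours depends on the labels, and constructing it is the main new step.

Section 2 describes the model and the obstacles. Section 3 gives the algorithm and its guarantees. Section 4 contains the analysis and Section 5 concludes.

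\section{Generalized Factorization Machine with Gaussian Factors}

We are given $n$ instances $\bx_i\in\R^d$ sampled independently from an unknown distribution, with labels $y_i=f(\bx_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussian variables and $\sigma$ is known. In the gFM,
\begin{equation}
f(\bx)=\bx^\top\bw^*+\bx^\top M^*\bx,\qquad M^*=U^*\Lambda U^{*\top}. \label{eq:gfm}
\end{equation}
We assume that $U^*\in\R^{d\times k}$ has independent standard Gaussian entries. The symmetric matrix $\Lambda\in\R^{k\times k}$ may be indefinite and ill conditioned. It is known unless we say otherwise. The vector $\bw^*$ is arbitrary and may depend on $U^*$. The pair $(\bw^*,U^*)$, the instances and the noise are mutually independent.

It is convenient to study the more general model
\begin{equation}
f(\bx)=\phi(\bx)^\top\bw^*+\bth^\top A(\bx)\bth,\qquad \bth\sim\mathcal{N}(0,I_p), \label{eq:general}
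\end{equation}
where $\phi(\bx)\in\R^\ell$ and the symmetric matrix $A(\bx)$ are any given functions of $\bx$. The gFM is the case $\ell=d$, $p=kd$, $\bth=\mathrm{vec}(U^*)$ and $A(\bx)=\Lambda\otimes\bx\bx^\top$. The original FM takes $\Lambda$ proportional to $I$ and deletes the diagonal of $\bx\bx^\top$.

For symmetric matrices $A_1,\dots,A_m$, the sensing operator is $\A(X)=[\langle A_i,X\rangle]_{i=1}^m$ and its size is $\|\A\|=(\sum_i\|A_i\|_F^2)^{1/2}$. For $L\in\R^{m\times m}$ we write
\[
A_i^L\triangleq A_i-\sum_{j=1}^mL_{ij}A_j,\qquad\text{so that}\qquad [\langle A_i^L,X\rangle]_{i=1}^m=(I-L)\A(X).
\]
The letters $C,C_0,C_1$ denote universal constants. Running times are expected numbers of real arithmetic operations and Gaussian samples.

\subsection{Obstacles on a General Distribution}

The framework of \citet{linye2016} drives an estimate of $M^*$ to the truth, using the fact that $\A'\A$ is nearly isometric after a shift. On a general distribution $M^*$ need not be identifiable. If the features fall into groups that never occur together, then for $\Lambda=I$ the factors of each group can be rotated separately without changing any label. If the groups interact weakly, these symmetries are only approximate, and they can be broken at many different scales. We therefore estimate labels and never try to locate $U^*$.

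Some independence between the target and the design appears to be necessary. The following sketch is offered as evidence only and is not used later. Consider testing whether $\bx_1,\dots,\bx_m$ are standard Gaussian, or instead satisfy $\bx_i^\top\boldsymbol{u}=\pm1$ up to inverse polynomial noise in a hidden direction $\boldsymbol{u}$. Problems of this type are believed to be hard for $m\ll d^2$ \citep{davis2021,mao2021}. Multiply $\bx_i$ by $1+\sigma b_i$, where $b_i$ is a random sign and $\sigma=1/(md)$, and give it the label $(1+\sigma b_i)^2+\sigma\xi_i$. In the Gaussian case the rescaled instances reveal almost nothing about the signs, so the labels cannot be denoised. In the planted case, with small enough noise, the labels follow a rank-one model. An analogue of our theorem for all targets would thus solve the testing problem.

\section{Rank Smoothing gFM}

We first treat a fixed design. We observe $\by=\A(\bth\bth^\top)+\sigma\bxi$ and want to remove the noise.

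The noiseless label vectors form a set of dimension at most $p$ in $\R^m$. Its tangent space at $\bth$ consists of the vectors $[\bth^\top A_i\boldsymbol{v}]_{i=1}^m$. Suppose we had a matrix $L$, with $\|L\|_F^2$ not much larger than $p$, that nearly acts as the identity on this space. Equivalently, the vectors $A_i^L\bth$ are small. Then $\bth$ lies in a thin ellipsoid determined by $\sum_i(A_i^L)^2$. Trace regularization weighted by this ellipsoid turns out to denoise well, whatever the operator is.

The Jacobian of a good denoiser is a natural candidate for $L$; see for example \citet{alain2014}. But an accurate function need not have an accurate derivative. We resolve this by raising the rank. We draw two Gaussian vectors $\bg_1,\bg_2$, add their labels to $\by$, and call a denoiser for rank three. That denoiser sees only $\bth\bth^\top+\bg_1\bg_1^\top+\bg_2\bg_2^\top$, so it cannot tell $\bth$ from its rotations with $\bg_1,\bg_2$. This symmetry forces its error, averaged over $\bg_1,\bg_2$, to have a small gradient in $\bth$. The averaged Jacobian is therefore a valid $L$. Moreover, the rank three denoiser only has to work at a much higher noise level. We build it in the same way from a rank five denoiser, and continue until the noise is so high that the zero estimate is good enough.

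Algorithm \ref{alg:main} gives the details. Its parameters are a depth $T\ge1$ and a bound $B\ge\max\{2,p\|\A\|/\sigma\}$ on the signal-to-noise ratio. For a large enough $C_0$, set
\begin{gather*}
H=2mpBT,\qquad \beta=4TB^{1/T},\qquad v=\sqrt{\beta^2-\beta-1},\qquad N=\lceil H^{C_0}\rceil,\qquad u=C_0\log H,\\
r_t=1+2(T-t),\qquad \A_t=\frac{\A}{\sigma\beta^{T-t}},\qquad q_t(\Theta)=\A_t(\Theta\Theta^\top)\qquad(0\le t\le T).
\end{gather*}
Let $A_{t,i}$ be the matrices of $\A_t$, and define
\begin{equation}
K_0=2,\qquad \sqrt{K_t}=(1+2/\beta)\sqrt{K_{t-1}}+4r_t\beta\sqrt{up}. \label{eq:K}
\end{equation}
The final estimate is $\hat{\by}=\sigma D_T(\by/\sigma)$.

\begin{algorithm}
\caption{Rank Smoothing Denoiser $D_t$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A level $t\in\{0,\dots,T\}$ and a vector $\bz\in\R^m$.
\STATE If $t=0$, return $\boldsymbol{0}$.
\STATE Draw $\bzeta\sim\mathcal{N}(0,I_m)$. Set $\bz'=\bz+\sqrt{\beta}\,\bzeta$ and $\bz''=\bz-\bzeta/\sqrt{\beta}$.
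\FOR{$j=1,\dots,N$}
\STATE Draw standard Gaussian $G_j\in\R^{p\times2}$ and $\bpsi_j\in\R^m$.
\STATE With fresh randomness, compute $\ba_j=\beta D_{t-1}\big((\bz'+q_t(G_j)+v\bpsi_j)/\beta\big)$.
\ENDFOR
\STATE $\hat L=\frac{1}{Nv}\sum_j\ba_j\bpsi_j^\top$.
\STATE $\Gamma=\lambda\sum_i(A_{t,i}^{\hat L})^2+(u/\lambda)I$, where $\lambda=\beta^{-1}\sqrt{up/K_{t-1}}$.
\STATE Find $\tilde X\succeq0$ minimizing $\frac12\|\bz''-\A_t(X)\|_2^2+\langle\Gamma,X\rangle$ over $X\succeq0$, up to additive error $1/2$.
\STATE \textbf{Output:} $\A_t(\tilde X)$.
\end{algorithmic}
\end{algorithm}

Our main result holds for every sensing operator.

\begin{thm}\label{thm:main}
Let $A_1,\dots,A_m$ be arbitrary symmetric $p\times p$ matrices. Let $\by=\A(\bth\bth^\top)+\sigma\bxi$, where $\sigma>0$ and $\bth,\bxi$ are independent standard Gaussian vectors. For every integer $T\ge1$ and every $B\ge\max\{2,p\|\A\|/\sigma\}$, the estimate $\hat\by$ is computed in time $(2mpBT)^{O(T)}$ and satisfies
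\[
\E\|\hat\by-\A(\bth\bth^\top)\|_2^2\le\sigma^2K,\qquad K\triangleq C\,T^6B^{2/T}\,p\log(2mpBT).
\]
\end{thm}

If $m$ and $B$ are polynomial in $p$, a constant depth gives $K=O(p^{1+\gamma})$ in polynomial time. Depth $T=\lceil\log B\rceil$ gives $K=O(p\log^7p)$ in quasi-polynomial time. No estimator can beat order $\sigma^2p$ in general: when $A_i=\be_i\be_i^\top$ and $\sigma\le1$, the problem splits into $p$ scalar problems, each with Bayes risk of order $\sigma^2$.

The next theorem concerns a new instance whose label is not observed. The loss must be truncated, because an arbitrary distribution may put small mass on regions that the training set never visits.

\begin{thm}\label{thm:predict}
Consider the model (\ref{eq:general}) with $\sigma>0$ and any instance distribution such that $\|A(\bx)\|_F\le R$ almost surely and $\E(\phi(\bx)^\top\bw^*)^2\le R^2$. Let $m=n+1$ and $B=2+pR\sqrt m/\sigma$, and let $T$ and $K$ be as in Theorem \ref{thm:main}. Given $n$ labeled instances and an independent instance $\bx$, one can compute in time $\mathrm{poly}(\ell)\cdot(2mpBT)^{O(T)}$ a prediction $\hat y$ with
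\[
\E\min\{(\hat y-f(\bx))^2,\sigma^2\}\le C\sigma^2\,\frac{(K+\ell)\log B}{n}.
\]
\end{thm}

Here and below, expectations and probabilities include the draw of the target.

\begin{cor}\label{cor:gfm}
Fix constants $c,\gamma>0$. Consider the gFM (\ref{eq:gfm}) with $k\le d$, under any feature distribution, and suppose that $\|\bx\|_2$, $\|\bw^*\|_2$ and $\|\Lambda\|_F$ are at most $d^c$. The following hold with running time polynomial in $d$.
\begin{enumerate}
\item If $n,1/\sigma\le d^c$, then $\E\min\{(\hat y-f(\bx))^2,\sigma^2\}=O(\sigma^2kd^{1+\gamma}/n)$.
\item If the labels are noiseless and $\epsilon,\eta\ge d^{-c}$, then $n=O(kd^{1+\gamma}/\eta)$ instances give $|\hat y-f(\bx)|\le\epsilon$ with probability at least $1-\eta$.
\end{enumerate}
In time $d^{O(\log d)}$, the factor $d^\gamma$ can be replaced by $\log^8d$. If $\Lambda$ is unknown, the same bounds hold with the running time multiplied by $d^{O(k)}$.
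\end{cor}

When the operator does identify low rank matrices, we can recover $M^*$ itself. The RIP asks for a restricted condition number close to one. For Gaussian factors, any polynomial condition number at a slightly higher rank is enough.

\begin{thm}\label{thm:recover}
Fix constants $c,\gamma>0$ and suppose $h\triangleq\lceil kd^\gamma\rceil\le d$. Let $\A$ be any operator on symmetric $d\times d$ matrices with $m\le d^c$, $\|\A\|\le d^c$ and
\[
\|\A(Z)\|_2\ge\|Z\|_F\quad\text{for all symmetric $Z$ of rank at most $2h$}.
\]
Let $M^*$ be as in Eq. (\ref{eq:gfm}) with $\|\Lambda\|_F\le1$. Given $\A(M^*)$, a polynomial time algorithm finds $\hat M$ with $\|\hat M-M^*\|_F\le d^{-c}$, with probability $1-O(d^{-\gamma/2})$.
\end{thm}

\section{Theoretical Analysis}

We state the three steps of the argument and deduce Theorems \ref{thm:main} and \ref{thm:predict}. The remaining proofs are in the appendix.

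The first step is the inequality on which the framework rests. It bounds a gradient by a function value, with no dependence on the dimension and no smoothness assumption on $F$.

\begin{thm}[Rank Smoothing]\label{thm:smooth}
Let $Z=[\bth,\bg_1,\bg_2]\in\R^{p\times3}$ be standard Gaussian. Let $F$ be a square integrable function with $F(ZO)=F(Z)$ for every $3\times3$ orthogonal matrix $O$. Then $\bar F(\bth)\triangleq\E_{\bg_1,\bg_2}F(Z)$ has a square integrable weak gradient, and
\[
\E\bar F^2+\E\|\nabla\bar F\|_2^2\le\E F^2.
\]
\end{thm}

The function $F=\|Z\|_F^2-3p$ gives equality. The proof diagonalizes a rotation average in the Hermite basis. Related computations appear in the study of Kac's model \citep{carlen2003} and in the variance drop lemma of \citet{artstein2004}.

Define the \emph{risk} of $D_t$ as $\E\|D_t(\bz)-q_t(\Theta)\|_2^2$ for the input
\begin{equation}
\bz=q_t(\Theta)+\bxi, \label{eq:input}
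\end{equation}
where $\Theta\in\R^{p\times r_t}$ and $\bxi\in\R^m$ are independent and standard Gaussian. Applying Theorem \ref{thm:smooth} to the error of $D_{t-1}$ shows that $\hat L$ captures the tangent space.

\begin{lem}\label{lem:tangent}
Suppose $D_{t-1}$ has risk at most $K_{t-1}$. On the input (\ref{eq:input}), the matrix $\hat L$ computed by $D_t$ satisfies
\[
\E\|\hat L\|_F^2\le(1+3/\beta)K_{t-1},\qquad \E\sum_{i}\|A_{t,i}^{\hat L}\Theta\|_F^2\le\tfrac12r_t\beta^2K_{t-1}.
\]
\end{lem}

The weighted regression then turns the tangent estimate into a denoiser.

\begin{lem}\label{lem:recursion}
If $D_{t-1}$ has risk at most $K_{t-1}$, then $D_t$ has risk at most $K_t$.
\end{lem}

Each level lowers the noise by the factor $\beta$. By Eq. (\ref{eq:K}), the cost in $\sqrt{K_t}$ is essentially additive, and the cost in rank is two. This is why the signal-to-noise ratio enters only through $B^{2/T}$.

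\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\beta^T\ge4TB$, we have $\|\A_0\|\le1/(4Tp)$. Also $r_0\le3T$. The risk of $D_0$ is therefore at most
\[
\|\A_0\|^2\,\E\|\Theta\|_F^4\le\frac{3(pr_0)^2}{16T^2p^2}\le2=K_0.
\]
By Lemma \ref{lem:recursion} and induction, $D_T$ has risk at most $K_T$. We have $(1+2/\beta)^T\le e^{1/2}<2$, and $r_t\le2T$ for $t\ge1$. Unrolling Eq. (\ref{eq:K}) gives
\[
\sqrt{K_T}\le2\big(\sqrt2+8T^2\beta\sqrt{up}\big)\le17T^2\beta\sqrt{up}.
\]
Thus $K_T\le K$. Since $r_T=1$, the vector $\by/\sigma$ has the form (\ref{eq:input}) at level $T$, and the error bound follows.

There are $O(N^T)$ calls in total. In each call, comparison with $X=0$ shows that the minimizer in line 9 has trace at most $\lambda\|\bz''\|_2^2/(2u)$. The ellipsoid method therefore carries out line 9 in time polynomial in $m$, $p$ and the logarithm of the size of the data. By the crude bounds of Appendix \ref{app:crude}, each call takes expected time $H^{O(1)}$ apart from its recursive calls.
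\end{proof}

\subsection{Prediction on New Instances}

Since Theorem \ref{thm:main} holds for all operators, we may rescale measurements and take linear combinations of them freely. This lets us project out the first order term. It also lets us treat the new instance as a training instance with very large noise, and then reduce that noise gradually. The comparison of two processes below follows the usual analysis of diffusion samplers \citep{chen2023}.

\begin{proof}[Proof of Theorem \ref{thm:predict}]
Let $J=\lceil\log_2(3B)\rceil$ and $\sigma_j=2^j\sigma$. We have $\E f(\bx)^2\le2R^2+2(p+2)R^2\le8pR^2$, so $\E f(\bx)^2\le\sigma_J^2/m$. Write $\bx_m=\bx$.

\emph{A symmetric experiment.} Draw $j_1,\dots,j_m$ independently and uniformly from $\{0,\dots,J\}$. Suppose for now that we observe $s_i=f(\bx_i)+\sigma_{j_i}\xi_i'$ for all $i\le m$, with independent standard Gaussian $\xi_i'$. Let $\bz=[s_i/\sigma_{j_i}]_{i=1}^m$. Let $\Pi$ be the orthogonal projection onto the column space of the $m\times\ell$ matrix with rows $\phi(\bx_i)^\top/\sigma_{j_i}$. Let the columns of $Q$ be an orthonormal basis of the complementary space.

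Given the instances and the $j_i$, the vector $Q^\top\bz$ is a quadratic map of $\bth$ plus standard Gaussian noise. Its operator has size at most $R\sqrt m/\sigma$. Let $\hat\bz$ be the estimate of Theorem \ref{thm:main} for $Q^\top\bz$. Define $\hat f_i$ by $[\hat f_i/\sigma_{j_i}]_{i=1}^m=\Pi\bz+Q\hat\bz$. Then
\[
\E\sum_{i=1}^m\frac{(\hat f_i-f(\bx_i))^2}{\sigma_{j_i}^2}\le\ell+K.
\]
We shuffle the instances at random before running this procedure, so all $m$ terms have the same expectation. Let $\epsilon_j$ be the expectation of the last term conditioned on $j_m=j$. It follows that
\begin{equation}
\sum_{j=0}^J\epsilon_j\le(J+1)(K+\ell)/m. \label{eq:eps}
\end{equation}

\emph{The predictor.} For $i\le n$ we can draw $j_i$ and produce $s_i$ by adding noise to $y_i$. For the new instance, start from $s^{(J)}\sim\mathcal N(0,\sigma_J^2)$. For $j=J,\dots,0$, run the procedure with $j_m=j$, $s_m=s^{(j)}$ and fresh internal randomness, and let $\hat y_j$ be the resulting $\hat f_m$. If $j\ge1$, draw $s^{(j-1)}\sim\mathcal N(\hat y_j,\sigma_{j-1}^2)$. Output $\hat y=\hat y_0$.

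Let $\mathbb Q$ be the joint law of the target, the data and this process. Let $\mathbb P$ be the law of the same process when each $s^{(j)}$ is instead drawn afresh from $\mathcal N(f(\bx),\sigma_j^2)$. Under $\mathbb P$, step $j$ is the symmetric experiment conditioned on $j_m=j$, so $\E_{\mathbb P}(\hat y_j-f(\bx))^2=\sigma_j^2\epsilon_j$. The two laws differ only in the conditional means of the $s^{(j)}$. By the chain rule,
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\E f(\bx)^2}{2\sigma_J^2}+\sum_{j=1}^J\frac{\sigma_j^2\epsilon_j}{2\sigma_{j-1}^2}\le\frac1{2m}+2\sum_{j=1}^J\epsilon_j.
\]
Apply Lemma \ref{lem:kl} to $W=\min\{(\hat y_0-f(\bx))^2/\sigma^2,1\}$. Since $\E_{\mathbb P}W\le\epsilon_0$, we get $\E_{\mathbb Q}W\le1/m+4\sum_{j=0}^J\epsilon_j$. Eq. (\ref{eq:eps}) finishes the proof.
\end{proof}

\section{Conclusion}

A gFM with Gaussian factors can be learned in polynomial time, to inverse polynomial accuracy, from $O(kd^{1+\gamma})$ instances of any polynomially bounded distribution. The same holds for every model that is quadratic in Gaussian parameters. The result concerns what is computationally possible, and the algorithm is not a practical solver. It stores the training set, its predictor is not itself a rank $k$ gFM, and the exponent of its running time grows as $\gamma$ decreases or the accuracy exponent increases. We leave open whether $kd\cdot\mathrm{polylog}(d)$ instances suffice in polynomial time, and whether the factors may be non-Gaussian.

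\appendix

\section{Preliminary}

We use two standard facts.

\begin{lem}\label{lem:series}
Let $S_1,\dots,S_m$ be fixed symmetric $p\times p$ matrices, let $\bxi$ be standard Gaussian, and let $\lambda,u>0$. With probability at least $1-2pe^{-u}$, for both signs,
\[
\pm\sum_i\xi_iS_i\preceq\frac\lambda2\sum_iS_i^2+\frac u\lambda I.
\]
\end{lem}

\begin{proof}
For a fixed symmetric $Y$ and a random symmetric $X$, Lieb's theorem gives $\E\,\tr\exp(Y+X)\le\tr\exp(Y+\log\E e^X)$ \citep[Corollary 3.3]{tropp2012}. Also $\E e^{\lambda\xi_iS_i}=e^{\lambda^2S_i^2/2}$. Integrating one $\xi_i$ at a time yields
\[
\E\,\tr\exp\Big(\pm\lambda\sum_i\xi_iS_i-\frac{\lambda^2}2\sum_iS_i^2\Big)\le p.
\]
By Markov's inequality, for each sign the exponent has an eigenvalue above $u$ with probability at most $pe^{-u}$.
\end{proof}

\begin{lem}\label{lem:kl}
If $0\le W\le1$, then $\E_{\mathbb Q}W\le2\E_{\mathbb P}W+2\,\mathrm{KL}(\mathbb P\|\mathbb Q)$.
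\end{lem}

\begin{proof}
Let $a,b$ be densities of $\mathbb P,\mathbb Q$. Then $b\le2a+2(\sqrt a-\sqrt b)^2$, and $\int(\sqrt a-\sqrt b)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}

For a function $\varphi$ of a standard Gaussian vector, let $\varphi_j$ be its Hermite component of degree $j$. If two standard Gaussian vectors $\bth,\bth'$ are jointly Gaussian with $\E\bth'\bth^\top=\rho I$, then $\E\varphi(\bth)\varphi(\bth')=\sum_j\rho^j\E\varphi_j^2$. Moreover, $\varphi$ has a square integrable weak gradient whenever $\sum_jj\,\E\varphi_j^2$ is finite, and this sum equals $\E\|\nabla\varphi\|_2^2$.

Let $\varphi$ be a polynomial on $\R^p$. Define $\varphi^\sharp(Z)=\E_{\bom}\varphi(Z\bom)$, where $\bom$ is uniform on the unit sphere of $\R^3$. Both $F$ and the law of $Z$ are invariant under $Z\mapsto ZO$. Hence
\[
\E[\bar F\varphi]=\E[F(Z)\varphi(Z\be_1)]=\E[F(Z)\varphi^\sharp(Z)].
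\]
Let $\bom'$ be an independent copy of $\bom$. Given both, $Z\bom$ and $Z\bom'$ are standard Gaussian with correlation $\rho=\bom^\top\bom'$. In three dimensions $\rho$ is uniform on $[-1,1]$. Therefore
\[
\E(\varphi^\sharp)^2=\sum_j\E[\rho^j]\,\E\varphi_j^2\le\sum_j\frac{\E\varphi_j^2}{j+1}.
\]
Take $\varphi=\sum_{j\le b}(j+1)\bar F_j$ and put $\Sigma_b=\sum_{j\le b}(j+1)\E\bar F_j^2$. Then $\E[\bar F\varphi]=\Sigma_b$ and $\E(\varphi^\sharp)^2\le\Sigma_b$. The Cauchy--Schwarz inequality gives $\Sigma_b\le\E F^2$. Letting $b\to\infty$ proves the theorem. \qed

\section{Proof of Lemmas}

Fix a level $t\ge1$ and the input (\ref{eq:input}). In this appendix we write $\A,A_i,q,r$ for $\A_t,A_{t,i},q_t,r_t$, and $\kappa$ for $K_{t-1}$. Note that $\beta\ge4$, $\kappa\ge1$ and $u\ge1$.

Line 2 is the standard splitting of Gaussian noise. The vectors $\bxi+\sqrt\beta\bzeta$ and $\bxi-\bzeta/\sqrt\beta$ are uncorrelated, hence independent. So we can write
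\begin{equation}
\bz'=q(\Theta)+\bnu,\qquad\bz''=q(\Theta)+s\bxi'',\qquad s^2=1+1/\beta, \label{eq:split}
\end{equation}
where $\bnu\sim\mathcal N(0,(1+\beta)I)$ is independent of $\Theta$, and $\bxi''$ is standard Gaussian and independent of $(\Theta,\bnu,\hat L)$.

\subsection{Crude Bounds}\label{app:crude}

Let $\hat X$ be an exact minimizer in line 9. It exists because $\Gamma\succ0$. First order optimality says that for all $X\succeq0$,
\begin{equation}
\langle\A(\hat X)-\bz'',\A(X-\hat X)\rangle+\langle\Gamma,X-\hat X\rangle\ge0. \label{eq:opt}
\end{equation}
Taking $X=0$ gives $\|\A(\hat X)\|_2\le\|\bz''\|_2$. Eq. (\ref{eq:opt}) also shows that the objective at $X$ exceeds the minimum by at least $\frac12\|\A(X-\hat X)\|_2^2$. Hence $\|\A(\tilde X-\hat X)\|_2\le1$. At every level and for every input, it follows that
\begin{equation}
\|D_t(\bz)\|_2\le\|\bz\|_2+\|\bzeta\|_2+1. \label{eq:growth}
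\end{equation}
The numbers $\|\A\|,\beta,r,m,p$ are all at most $2H$. So the Euclidean norms of $\Theta$, $q(\Theta)$, $\bz'$, $\bz''$, $\bpsi_j$ and $\ba_j$ have eighth moments at most $H^{C_1}$. The constant $C_1$ does not depend on $C_0$.

\subsection{Proof of Lemma \ref{lem:tangent}}

Define $F(\by)=\E[\beta D_{t-1}(\by/\beta)]$, where the expectation is over the internal randomness of $D_{t-1}$. Let $F_v(\by)=\E F(\by+v\bpsi)$ for standard Gaussian $\bpsi$. By Eq. (\ref{eq:growth}), $F$ grows at most linearly. So $F_v$ is smooth, and its Jacobian
\[
\nabla F_v(\by)=v^{-1}\E[F(\by+v\bpsi)\bpsi^\top]
\]
also grows at most linearly. Given $(\Theta,\bnu)$, the matrix $\hat L$ is an average of $N$ independent terms with mean
\[
L=\E_G\nabla F_v(q(\Theta)+q(G)+\bnu).
\]

Put $Z=[\Theta,G]$. This is a standard Gaussian matrix with $r+2=r_{t-1}$ columns, and $q(\Theta)+q(G)=q(Z)=\beta q_{t-1}(Z)$. The noise $\bnu+v\bpsi$ has variance $1+\beta+v^2=\beta^2$. Each recursive call therefore receives an input of the form (\ref{eq:input}) at level $t-1$. By the hypothesis and Jensen's inequality,
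\begin{equation}
\E\|F(q(Z)+\bnu+v\bpsi)-q(Z)\|_2^2\le\beta^2\kappa. \label{eq:prev}
\end{equation}

\emph{The size of $L$.} Subtracting $q(Z)$ from $F$ does not change the formula for $\nabla F_v$, because $\E\bpsi=0$. The coordinates of $\bpsi$ are orthonormal in $L^2$. Bessel's inequality thus gives
\[
v^2\|\nabla F_v(q(Z)+\bnu)\|_F^2\le\E_{\bpsi}\|F(q(Z)+\bnu+v\bpsi)-q(Z)\|_2^2.
\]
By Jensen's inequality over $G$, Eq. (\ref{eq:prev}) and $\beta\ge4$,
\begin{equation}
\E\|L\|_F^2\le\beta^2\kappa/v^2\le(1+2/\beta)\kappa. \label{eq:Lsize}
\end{equation}

\emph{The tangent error of $L$.} For fixed $\bnu$, define
\[
\Delta(Z)=q(Z)-F_v(q(Z)+\bnu),\qquad\bar\Delta(\Theta)=\E_G\Delta([\Theta,G]).
\]
Eq. (\ref{eq:prev}) and Jensen's inequality give $\E\|\Delta\|_2^2\le\beta^2\kappa$, where the expectation includes $\bnu$. The growth bounds allow us to differentiate under $\E_G$. The gradient of the $i$-th coordinate is
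\[
\nabla_\Theta\bar\Delta_i=2A_i\Theta-2\sum_jL_{ij}A_j\Theta=2A_i^L\Theta.
\]
Choose a column $\bth_a$ of $\Theta$, and fix $\bnu$ and the other columns. The function $\Delta_i$ depends on $[\bth_a,G]$ only through $\bth_a\bth_a^\top+GG^\top$, so Theorem \ref{thm:smooth} applies to it. After averaging over the fixed variables we get $4\E\|A_i^L\bth_a\|_2^2\le\E\Delta_i^2$. Summing over $i$ and $a$,
\begin{equation}
\E\sum_i\|A_i^L\Theta\|_F^2\le r\beta^2\kappa/4. \label{eq:Ltangent}
\end{equation}

\emph{The sampling error.} By the crude bounds, for large enough $C_0$,
\[
\E\big[\|\hat L-L\|_F^2(1+\|\A\|^2\|\Theta\|_F^2)\big]\le\frac{\E\big[\|\ba_1\|_2^2\|\bpsi_1\|_2^2(1+\|\A\|^2\|\Theta\|_F^2)\big]}{Nv^2}\le\frac1\beta.
\]
The map $L\mapsto(A_i^L\Theta)_{i=1}^m$ is affine, with Lipschitz constant at most $\|\A\|\|\Theta\|_F$ in Frobenius norm. Since $\hat L-L$ has conditional mean zero, cross terms vanish. Replacing $L$ by $\hat L$ therefore increases the left sides of Eq. (\ref{eq:Lsize}) and Eq. (\ref{eq:Ltangent}) by at most $1/\beta$ each. Both claims follow. \qed

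\subsection{Proof of Lemma \ref{lem:recursion}}

Let $X^*=\Theta\Theta^\top$, $\be=\A(\hat X-X^*)$ and $S=s\sum_i\xi_i''A_i^{\hat L}$. Let $\mathcal E$ be the event that $-\Gamma\preceq S\preceq\Gamma$. Since $s^2\le2$, Lemma \ref{lem:series} applied conditionally on $\hat L$ gives $\Pr(\mathcal E^c)\le2pe^{-u}$.

Take $X=X^*$ in Eq. (\ref{eq:opt}), substitute Eq. (\ref{eq:split}), and write $\be=\hat L\be+(I-\hat L)\be$. This gives
\begin{align*}
\|\be\|_2^2&\le s\langle\bxi'',\be\rangle+\langle\Gamma,X^*-\hat X\rangle\\
&=s\langle\hat L^\top\bxi'',\be\rangle+\langle S-\Gamma,\hat X\rangle+\langle\Gamma-S,X^*\rangle.
\end{align*}
On $\mathcal E$, the second term is nonpositive and the third is at most $2\langle\Gamma,X^*\rangle$. By Lemma \ref{lem:tangent}, the independence of $\bxi''$ and $\hat L$, and the choice of $\lambda$,
\begin{gather*}
s^2\E\|\hat L^\top\bxi''\|_2^2\le(1+1/\beta)(1+3/\beta)\kappa\le\alpha^2,\qquad\alpha\triangleq(1+2/\beta)\sqrt\kappa,\\
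\E\langle\Gamma,X^*\rangle\le\frac{\lambda r\beta^2\kappa}2+\frac{upr}\lambda=\frac32r\beta\sqrt{up\kappa}.
\end{gather*}
Let $x^2=\E[\|\be\|_2^2\boldsymbol 1_{\mathcal E}]$. The Cauchy--Schwarz inequality yields $x^2\le\alpha x+3r\beta\sqrt{up\kappa}$. If $x>\alpha$, divide by $x$ and use $x\ge\sqrt\kappa$. In either case,
\[
x\le\alpha+3r\beta\sqrt{up}.
\]
On $\mathcal E^c$ we use $\|\be\|_2\le\|\bz''\|_2+\|q(\Theta)\|_2$. For large enough $C_0$, the crude bounds give
\[
\E[\|\be\|_2^2\boldsymbol 1_{\mathcal E^c}]\le(\E\|\be\|_2^4)^{1/2}(2pe^{-u})^{1/2}\le1.
\]
Finally, the output is within distance one of $\A(\hat X)$. The square root of the risk of $D_t$ is thus at most $x+2\le\alpha+4r\beta\sqrt{up}=\sqrt{K_t}$. \qed

\section{Proof of Corollary \ref{cor:gfm}}

Apply Theorem \ref{thm:predict} with $p=kd$, $\ell=d$ and $R=d^{3c}$. Then $B\le d^{c'}$ for a constant $c'$. Depth $T=\lceil4c'/\gamma\rceil$ gives $(K+\ell)\log B=O(kd^{1+\gamma})$. Depth $T=\lceil\log B\rceil$ gives $(K+\ell)\log B=O(kd\log^8d)$. This proves the first item in both regimes. For the second, add Gaussian noise of level $\sigma=\epsilon$ to the labels, and note that $\Pr(|\hat y-f(\bx)|>\epsilon)$ is at most the truncated risk divided by $\epsilon^2$.

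Now let $\Lambda$ be unknown. By rotating the columns of $U^*$ we may assume that it is diagonal. Round its entries toward zero to multiples of $d^{-c''}$. The result $\Lambda'$ lies in a known list $\mathcal L$ of size $d^{O(k)}$. Let $f'$ be the gFM with $\Lambda'$ and the same $\bw^*,U^*$. For a large enough constant $c''$, we have $\E(f(\bx)-f'(\bx))^2\le\sigma^2/n^2$. The joint laws of $(\bw^*,U^*)$ and the data under $f'$ and under $f$ then have KL divergence at most $1/(2n)$. By Lemma \ref{lem:kl} and the inequality $\min\{(a+b)^2,\sigma^2\}\le2\min\{a^2,\sigma^2\}+2b^2$, it suffices to treat the case $\Lambda\in\mathcal L$.

The proof of Theorem \ref{thm:predict} uses $\Lambda$ only to denoise $Q^\top\bz$. Split this vector into two copies with independent noise of variance 2. Run Algorithm \ref{alg:main} on the first copy for every member of $\mathcal L$, and select the output closest to the second copy. By Eq. (\ref{eq:growth}), the time bound also holds for the wrong members. Let $a$ and $b$ be the Euclidean errors of the selected output and of the output for the true $\Lambda$. Expanding the selection rule gives $a^2-b^2\le2\sqrt2\,Y(a+b)$. Here, given all the outputs, $Y$ is the largest absolute value among at most $|\mathcal L|$ standard Gaussian variables. Hence $a\le b+2\sqrt2\,Y$ and $\E a^2=O(K+k\log d)=O(K)$. The rest of the proof is unchanged. \qed

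\section{Proof of Theorem \ref{thm:recover}}

We may assume that $d$ is large. Add Gaussian noise of level $\sigma=d^{-2c-4}$ to $\A(M^*)$. Run Algorithm \ref{alg:main} with $\bth=\mathrm{vec}(U^*)$ and the matrices $\Lambda\otimes A_i$. Since $B$ is polynomial in $d$, a constant depth $T$ ensures $K_T\le kd^{1+\gamma/2}$ and $\beta\le d$. Let $\hat L$ be the matrix computed at the top level.

We have $(\Lambda\otimes A_i)^{\hat L}\bth=\mathrm{vec}(A_i^{\hat L}U^*\Lambda)$. Lemma \ref{lem:tangent} therefore gives $\E\|\hat L\|_F^2\le K_T$ and $\E\sum_i\|A_i^{\hat L}U^*\Lambda\|_F^2\le\sigma^2\beta^2K_T$. Recall that $kd^\gamma\le h\le d$. By Markov's inequality, with probability $1-O(d^{-\gamma/2})$,
\begin{equation}
\|\hat L\|_F^2\le\frac{hd}8,\qquad\sum_i\|A_i^{\hat L}U^*\Lambda\|_F^2\le\frac{\sigma^2d^4}8,\qquad\|U^*\|_F\le d. \label{eq:event}
\end{equation}

Let $\Omega=\sum_i(A_i^{\hat L})^2$. Let $V\in\R^{d\times h}$ contain orthonormal eigenvectors for its $h$ smallest eigenvalues, and let $\mu$ be the largest of these eigenvalues. Put $P=I-VV^\top$ and
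\[
\mathcal T=\{Z\text{ symmetric}:PZP=0\}.
\]
The algorithm outputs the minimizer $\hat M$ of $\|\A(Z)-\A(M^*)\|_2$ over $Z\in\mathcal T$.

We first bound $\mu$ from below. The space $\mathcal T$ has dimension $hd-h(h-1)/2\ge hd/2$. Its elements have rank at most $2h$, so $\A$ is injective on it. Average over an orthonormal basis of $\A(\mathcal T)$ and use Eq. (\ref{eq:event}). This gives $Z\in\mathcal T$ with $\|\A(Z)\|_2=1$ and $\|\hat L\A(Z)\|_2\le1/2$. In particular $\|Z\|_F\le1$. We can write $Z=VY^\top+YV^\top$ with $Y=(I-VV^\top/2)ZV$, and $\|Y\|_F\le1$. Therefore
\[
\frac14\le\|(I-\hat L)\A(Z)\|_2^2=4\sum_i\langle A_i^{\hat L}V,Y\rangle^2\le4\,\tr(V^\top\Omega V)\le4h\mu.
\]
Thus $\Omega\succeq P/(16h)$. Eq. (\ref{eq:event}) now gives $\|PU^*\Lambda\|_F^2\le2\sigma^2d^5$. So the matrix $M_\perp=PM^*P$ satisfies $\|M_\perp\|_F\le\sqrt2\,\sigma d^{7/2}$.

The matrix $M^*-M_\perp$ lies in $\mathcal T$. By the least squares property, $\A(\hat M-M^*+M_\perp)$ is the orthogonal projection of $\A(M_\perp)$ onto $\A(\mathcal T)$. The two assumptions on $\A$ give $\|\hat M-M^*+M_\perp\|_F\le d^c\|M_\perp\|_F$. Hence
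\[
\|\hat M-M^*\|_F\le(1+d^c)\sqrt2\,\sigma d^{7/2}\le d^{-c}.
\]
\qed

\end{document}
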